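\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ora}{\mathrm{Oracle}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ks}{\tilde{k}^*}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of Combinatorial Thompson Sampling\\
with Probabilistically Triggered Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(\sum_{i=1}^m \log T/(p_i\Delta_i))$ regret bound of H\"uy\"uk and Tekin for combinatorial Thompson sampling (CTS) with probabilistically triggered arms. Here $m$ is the number of base arms, and $p_i$ and $\Delta_i$ are the smallest nonzero triggering probability and the smallest gap associated with base arm $i$. The proof rests on one supermartingale, which dominates the posterior odds of an inaccurate sample, and one resampling step. It uses no estimates for Beta or binomial distributions, no waiting times and no external concentration inequality. We recover the finite-time bound term by term, and reduce its exponential factor from $(4/\eps^2+1)^{\ks}$ to $(2/\eps+1)^{\ks}$, where $\eps$ is an accuracy parameter and $\ks$ is the number of base arms that an optimal super arm can trigger.
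\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In a multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions and tries to keep its regret against the best arm small. Logarithmic growth of the regret is the best possible in general \cite{lai}. Thompson sampling \cite{thompson}, which acts greedily on a sample from the posterior, attains this rate \cite{kaufmann,agrawal}.

In the combinatorial multi-armed bandit (CMAB), the learner chooses a set of \emph{base arms}, called a \emph{super arm}, and sees the outcome of each of its members. Wang and Chen \cite{wang18} proved a logarithmic regret bound for combinatorial Thompson sampling (CTS) with an exact oracle and a Lipschitz reward. The hard part is to count the rounds in which the sample undervalues the optimal super arm. They find a suitable subset of that super arm by an iterative construction, and then estimate the waiting time until all samples in the subset are accurate. The estimate is their Lemma~7, which builds on two further lemmas about Beta posteriors.

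In CMAB with probabilistically triggered arms (PTAs) \cite{chen}, the chosen base arms set off a random cascade of further base arms. H\"uy\"uk and Tekin \cite{huyuk} extended the analysis of CTS to this model and obtained $O(\sum_i \log T/(p_i\Delta_i))$ regret; see also \cite{huyukjournal}. The factor $1/p_i$ cannot be removed in general \cite{wang17}. Their proof adapts the iterative construction, imports Lemma~7 of \cite{wang18}, and handles triggering through a second family of counters and a randomized round-robin scheme.

Later work has mostly aimed at sharper leading terms. The dependence on the size of the super arms is reduced in \cite{perrault20} and in the extended version of \cite{wang18}, and for PTAs under a stronger smoothness condition in \cite{perrault22}. We do not reprove these refinements. Perrault et al.\ \cite{perrault20} also point out that the proof of Lemma~7 of \cite{wang18} treats the observation counts as if they were independent of the outcomes. Their repair keeps the waiting times and the Beta estimates, adds a union bound over the counts, and raises the exponent of $1/\eps$ in the constant term from $2k^*+2$ to $4k^*+2$, where $k^*$ is the size of an optimal super arm. Zhang and Combes \cite{zhang} avoid an exponential term, but for a different algorithm with inflated Gaussian posteriors.

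In this work we prove the main theorem of \cite{huyuk}, with all its constants, from two short lemmas. The first bounds the posterior odds of an inaccurate sample by a quantity that shrinks in expectation at every observation. The second shows that if the sample is likely to undervalue the optimum, then CTS is likely to try the base arms responsible, up to a factor given by these odds. The hard part of the analysis then becomes a telescoping sum.

Several ingredients have precedents. Paying posterior odds to compare a bad round with an informative one is the idea of Agrawal and Goyal \cite{agrawal}. Summing over subsets of the optimal super arm is from \cite{wang18}, as is the observation that the oracle must use a corrected coordinate (Claim~1 in \cite{huyuk}). Mixtures of likelihood ratios are classical \cite{robbins,waudby}, and Liu and Li \cite{liuli} analyzed Thompson sampling on countable model classes through the martingale formed by the inverse posterior mass of the true model. Our treatment of the logarithmic term uses the reverse amortization of \cite{wang17}, and exchanges triggering probabilities for observations as in \cite{liu23}. What is new, to our knowledge, is the contracting bound on the odds in Lemma~\ref{lem:odds} and its use with the single resampling step of Lemma~\ref{lem:resample}.

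Sections~\ref{sec:form} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:regret} states and proves the regret bound, and Section~\ref{sec:conc} concludes. The two lemmas are proved in the appendix.

\section{PROBLEM FORMULATION}\label{sec:form}

We use the model and notation of \cite{huyuk}. There are $m$ base arms and a family $\mathcal{I}\subseteq 2^{[m]}$ of super arms. Round $t$ proceeds as follows.
\begin{itemize}
\item The learner chooses $S(t)\in\mathcal{I}$.
\item An outcome vector $\bX(t)\in[0,1]^m$ is drawn afresh from an unknown distribution $D$ with mean $\bmu$, and a set $S'(t)\supseteq S(t)$ of triggered base arms is drawn from $D^{\mathrm{trig}}(S(t),\bX(t))$.
\item The learner earns $R(S'(t),\bX(t))$ and sees $X_i(t)$ for $i\in S'(t)$.
\end{itemize}
A set in a subscript restricts a vector to those coordinates.

Triggering is a cascade: it starts from $S(t)$, and at each step the base arms triggered so far determine, through their outcomes and independent randomness, which ones come next. The probability that the cascade ends in a set $A$ therefore involves only outcomes in $A$. That is, for all $S\in\mathcal{I}$ and $A\subseteq[m]$,
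\begin{equation}\label{eq:cascade}
\P[S'(t)=A \mid S(t)=S,\ \bX(t)] \ \text{ is a function of } \bX_A(t) \text{ alone.}
\end{equation}
This is the only property of the cascade that we use. It is the missing-at-random condition of \cite{rubin}, and it covers independent cascades, cascading bandits, and all triggering that ignores the outcomes. In \cite{huyuk} the cascade is described in words, and the observed outcomes are treated as independent samples; \eqref{eq:cascade} is our formal reading of that description. Some such reading is necessary, since the logarithmic bound is false for an arbitrary kernel $D^{\mathrm{trig}}$ (Appendix~\ref{app:example}).

Let $p_i^S$ be the probability that choosing $S$ triggers $i$, and let $\tilde S:=\{i: p_i^S>0\}$ be the \emph{triggering set} of $S$. Base arms that can never be triggered are discarded. Put $p_i:=\min_{S\in\mathcal{I}:\,i\in\tilde S}p_i^S$ and $p^*:=\min_i p_i$. The three assumptions of \cite{huyuk} are the following.

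\begin{assumption}\label{a:ind}
$D$ is a product distribution.
\end{assumption}

\begin{assumption}\label{a:mean}
The expected reward of choosing $S$ is a function $r(S,\bmu)$ of $S$ and $\bmu$.
\end{assumption}

\begin{assumption}\label{a:lip}
For some $B>0$, we have $|r(S,\bth)-r(S,\bth')|\le B\|\bth_{\tilde S}-\bth'_{\tilde S}\|_1$ for all $S\in\mathcal{I}$ and $\bth,\bth'\in[0,1]^m$.
\end{assumption}

Let $\OPT$ be the set of maximizers of $r(\cdot,\bmu)$. Fix $S^*\in\OPT$ with the smallest triggering set, and put $\ks:=|\tilde S^*|$ and $\tilde K:=\max_{S\in\mathcal{I}}|\tilde S|$. The gap of $S$ is $\Delta_S:=r(S^*,\bmu)-r(S,\bmu)$, and $\Delta_{\max}$ is the largest gap. Write $\mathcal{I}_i:=\{S\in\mathcal{I}\setminus\OPT: i\in\tilde S\}$ and $\Delta_i:=\min_{S\in\mathcal{I}_i}\Delta_S$. An empty minimum is $\infty$ and an empty maximum is $0$. The regret is
\[
\Reg(T):=\E\Big[\sum_{t=1}^T\Delta_{S(t)}\Big].
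\]

\section{THE LEARNING ALGORITHM}\label{sec:alg}

CTS \cite{wang18,huyuk} is shown in Algorithm~\ref{alg:cts}. It calls an exact oracle, that is, a measurable map with $\Ora(\bth)\in\arg\max_{S\in\mathcal{I}}r(S,\bth)$ for all $\bth\in[0,1]^m$.

\begin{algorithm}[ht]
\caption{Combinatorial Thompson Sampling (CTS)}\label{alg:cts}
\begin{algorithmic}[1]
\STATE Set $a_i=b_i=1$ for all $i\in[m]$
\FOR{$t=1,2,\ldots$}
\STATE Draw $\theta_i(t)\sim\mathrm{Beta}(a_i,b_i)$ independently for $i\in[m]$
\STATE Choose $S(t)=\Ora(\bth(t))$
\FORALL{$i\in S'(t)$}
\STATE Draw $Y_i(t)\sim\mathrm{Bernoulli}(X_i(t))$; add $Y_i(t)$ to $a_i$ and $1-Y_i(t)$ to $b_i$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, we let $Y_i(t)$ be drawn for the untriggered base arms too, and then ignored. Given the past and $S(t)$, the pairs $(X_i(t),Y_i(t))$, $i\in[m]$, are independent, and $Y_i(t)\sim\mathrm{Bernoulli}(\mu_i)$.

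\section{REGRET ANALYSIS}\label{sec:regret}

\subsection{Main Theorem}

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:form}, let Assumptions~\ref{a:ind}--\ref{a:lip} hold. Let $0<\eps\le1$ satisfy $\Delta_S>2B\ks\eps$ for all $S\in\mathcal{I}\setminus\OPT$. Then, for every $T\ge1$, CTS has
\begin{align*}
\Reg(T)\le{}&\sum_{i=1}^m\max_{S\in\mathcal{I}_i}\frac{16B^2|\tilde S|\log T}{p_i(\Delta_S-2B\ks\eps)}
+\Big(1+\frac1{p^*}\Big)m\Delta_{\max}\\
&+\frac{4}{3p^*\eps^2}\bigg[\Big(\frac2\eps+1\Big)^{\ks}-1\bigg]\Delta_{\max}.
\end{align*}
\end{thm}

This contains the theorem of H\"uy\"uk and Tekin, and gives a value to its unspecified constant $\alpha$.

\begin{corollary}[Theorem 1 of \cite{huyuk}]\label{cor:source}
In the same setting, let $\rho\in(0,1)$, and let $0<\eps\le1/\sqrt e$ satisfy $\Delta_S>2B(\tilde k^{*2}+2)\eps$ for all $S\in\mathcal{I}\setminus\OPT$. Then, with $\alpha=1/6$,
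\begin{align*}
\Reg(T)\le{}&\sum_{i=1}^m\max_{S\in\mathcal{I}_i}\frac{16B^2|\tilde S|\log T}{(1-\rho)p_i(\Delta_S-2B(\tilde k^{*2}+2)\eps)}\\
&+\bigg(3+\frac{\tilde K^2}{(1-\rho)p^*\eps^2}+\frac{2\I\{p^*<1\}}{\rho^2p^*}\bigg)m\Delta_{\max}\\
&+\alpha\frac{8\ks}{p^*\eps^2}\Big(\frac4{\eps^2}+1\Big)^{\ks}\log\Big(\frac{\ks}{\eps^2}\Big)\Delta_{\max}.
\end{align*}
\end{corollary}

\begin{proof}
Since $\ks\le\tilde k^{*2}+2$, Theorem~\ref{thm:main} applies, and its first term is at most the first term here. For the second terms, use $\tilde K^2\ge1\ge(1-\rho)\eps^2$. For the third terms, use $2/\eps\le4/\eps^2$ and $\ks\log(\ks/\eps^2)\ge1$ if $\ks\ge1$; both terms vanish if $\ks=0$.
\end{proof}

\subsection{Preliminaries for the Proof}

The case $T=1$ is trivial, so let $T\ge2$. We write $\E_t$ and $\P_t$ for expectation and probability given everything that happened before round $t$. Let $N_i(t)$ be the number of earlier rounds in which $i$ was triggered, and let
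\[
L_{i,t}(x):=\prod_{\tau<t:\ i\in S'(\tau)}x^{Y_i(\tau)}(1-x)^{1-Y_i(\tau)}
\]
be the likelihood of its observations. Under $\P_t$, the samples $\theta_i(t)$ are independent, with densities proportional to $L_{i,t}$.

Fix a radius $\delta\in(0,1]$. Let $U_i:=\{x\in[0,1]:|x-\mu_i|\le\delta\}$, and let $U_i^c$ be its complement in $[0,1]$. For $x\in U_i^c$, let
\[
J_i(x):=\{y \text{ between } \mu_i \text{ and } x:\ \delta/4\le|y-\mu_i|\le3\delta/4\}.
\]
This is a closed interval of length $\delta/2$ inside $U_i\cap(0,1)$, and it depends only on the side of $\mu_i$ on which $x$ lies. For $i\in[m]$ and $Z\subseteq[m]$, define
\[
W_i(t):=\frac4{\delta^2}\int_{U_i^c}\int_{J_i(x)}\frac{L_{i,t}(x)}{L_{i,t}(y)}\,dy\,dx,
\qquad W_Z(t):=\prod_{i\in Z}W_i(t),
\qquad \lambda:=1-\frac{3\delta^2}4 .
\]
Thus $W_i$ compares each inaccurate value $x$ with values $y$ that are closer to the truth, which the data tend to favor. These objects depend on $\delta$, whose value is specified at each use.

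Finally, put $\delta_n:=2\sqrt{(\log T)/n}$ for $n\ge1$. We need two events:
\begin{align*}
\mathcal{C}(t)&:=\big\{\exists i\in[m]:\ N_i(t)\ge1 \text{ and } |\theta_i(t)-\mu_i|>\delta_{N_i(t)}\big\},\\
\mathcal{P}(t)&:=\big\{\max\nolimits_{S\in\mathcal{I}}r(S,\bth(t))<r(S^*,\bmu)-B\ks\eps\big\}.
\end{align*}
On $\mathcal{C}(t)$ some sample is unusually far from its mean. On $\mathcal{P}(t)$ the sample is \emph{pessimistic}: no super arm appears to be nearly as good as the true optimum.

\subsection{Regret Decomposition}

Charging $\Delta_{\max}$ to each round in which one of these events occurs gives
\begin{align}
\Reg(T)\le{}&\Delta_{\max}\sum_{t=1}^T\P[\mathcal{C}(t)]\label{eq:d1}\\
&+\Delta_{\max}\sum_{t=1}^T\P[\mathcal{P}(t)]\label{eq:d2}\\
&+\sum_{t=1}^T\E\big[\I\{\neg\mathcal{C}(t)\wedge\neg\mathcal{P}(t)\}\,\Delta_{S(t)}\big].\label{eq:d3}
\end{align}
The first two terms will be bounded uniformly in $T$, and the third gives the logarithm.

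\subsection{Facts and Lemmas}

Both lemmas are proved from first principles in the appendix, the first with the help of an elementary consequence of \eqref{eq:cascade} (Fact~\ref{fact:product}).

\begin{lemma}\label{lem:odds}
For every $\delta\in(0,1]$, $i\in[m]$, $Z\subseteq[m]$ and $t\ge1$, we have $W_i(1)\le2/\delta$ and
\begin{align}
\frac{\P_t[|\theta_i(t)-\mu_i|>\delta]}{\P_t[|\theta_i(t)-\mu_i|\le\delta]}&\le W_i(t),\label{eq:odds}\\
\E_t\big[\lambda^{-|S'(t)\cap Z|}\,W_Z(t+1)\big]&\le W_Z(t).\label{eq:contract}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:resample}
With $\delta=\eps$, for every $t\ge1$,
\[
\P_t[\mathcal{P}(t)]\le\sum_{\emptyset\ne Z\subseteq\tilde S^*}W_Z(t)\,\P_t[\tilde S(t)\cap Z\ne\emptyset].
\]
\end{lemma}

\subsection{Main Proof of Theorem \ref{thm:main}}

\subsubsection{Bounding \eqref{eq:d1}}

Fix $i$ and $1\le n<T$. If $\delta_n\le1$, take $\delta=\delta_n$. By \eqref{eq:contract} with $Z=\{i\}$, the process $\lambda^{-N_i(t)}W_i(t)$ is a supermartingale, so its mean is at most $2/\delta_n$. A probability is at most its odds, so \eqref{eq:odds} gives
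\begin{align*}
\P[N_i(t)=n,\ |\theta_i(t)-\mu_i|>\delta_n]
&\le\E[\I\{N_i(t)=n\}W_i(t)]\\
&\le\frac{2\lambda^n}{\delta_n}\le\sqrt{\frac n{\log T}}\;T^{-3}\le T^{-2}.
\end{align*}
If $\delta_n>1$, this probability is zero. Summing over $i$, $n$ and $t$ shows that \eqref{eq:d1} is at most $m\Delta_{\max}$.

\subsubsection{Bounding \eqref{eq:d2}}

Take $\delta=\eps$, fix a nonempty $Z\subseteq\tilde S^*$, and write $h:=|S'(t)\cap Z|$. If $h=0$ then $W_Z(t+1)=W_Z(t)$, and if $h\ge1$ then $\lambda^{1-h}\ge1$. In both cases
\[
W_Z(t+1)\le\lambda^{1-h}W_Z(t+1)+(1-\lambda)W_Z(t)\,\I\{h=0\}.
\]
Applying $\E_t$ and \eqref{eq:contract}, we obtain
\[
(1-\lambda)\,W_Z(t)\,\P_t[h\ge1]\le W_Z(t)-\E_t[W_Z(t+1)].
\]
Here $1-\lambda=3\eps^2/4$ and $\P_t[h\ge1]\ge p^*\,\P_t[\tilde S(t)\cap Z\ne\emptyset]$. After taking expectations, the right side telescopes:
\[
\sum_{t=1}^T\E\big[W_Z(t)\,\P_t[\tilde S(t)\cap Z\ne\emptyset]\big]
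\le\frac{4W_Z(1)}{3p^*\eps^2}\le\frac4{3p^*\eps^2}\Big(\frac2\eps\Big)^{|Z|}.
\]
By Lemma~\ref{lem:resample} and the binomial theorem, \eqref{eq:d2} is at most
$\frac4{3p^*\eps^2}\big[(2/\eps+1)^{\ks}-1\big]\Delta_{\max}$.

\subsubsection{Bounding \eqref{eq:d3}}

Write $z_+:=\max\{z,0\}$, and define
\[
d_i:=\min_{S\in\mathcal{I}_i}\frac{\Delta_S-2B\ks\eps}{|\tilde S|}>0,
\qquad f_i(0):=\Delta_{\max},
\qquad f_i(n):=(2B\delta_n-d_i)_+\quad(n\ge1).
\]
We claim that, when neither $\mathcal{C}(t)$ nor $\mathcal{P}(t)$ occurs, $S=S(t)$ satisfies
\begin{equation}\label{eq:charge}
\Delta_S\le\sum_{i\in\tilde S}f_i(N_i(t)).
\end{equation}
This is clear if $S\in\OPT$, or if $N_i(t)=0$ for some $i\in\tilde S$. Otherwise, since $S$ maximizes $r(\cdot,\bth(t))$, Assumption~\ref{a:lip} gives
\[
\Delta_S\le B\ks\eps+r(S,\bth(t))-r(S,\bmu)\le B\ks\eps+B\sum_{i\in\tilde S}\delta_{N_i(t)}.
\]
Doubling this inequality and subtracting $\Delta_S$ proves the claim:
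\[
\Delta_S\le2B\sum_{i\in\tilde S}\delta_{N_i(t)}-(\Delta_S-2B\ks\eps)\le\sum_{i\in\tilde S}\big(2B\delta_{N_i(t)}-d_i\big).
\]

Given the past and $S(t)$, each $i\in\tilde S(t)$ is triggered with probability at least $p_i$, and each triggering raises $N_i$ by one. Hence
\[
\E\Big[\sum_{t=1}^T\I\{i\in\tilde S(t)\}f_i(N_i(t))\Big]
\le\frac1{p_i}\E\Big[\sum_{t=1}^T\I\{i\in S'(t)\}f_i(N_i(t))\Big]
\le\frac1{p_i}\sum_{n\ge0}f_i(n).
\]
Comparison with the integral of a nonincreasing function gives
\[
\sum_{n\ge1}f_i(n)\le\int_0^\infty\Big(4B\sqrt{(\log T)/x}-d_i\Big)_+dx=\frac{16B^2\log T}{d_i}.
\]
By \eqref{eq:charge}, the term \eqref{eq:d3} is therefore at most $m\Delta_{\max}/p^*+\sum_i16B^2\log T/(p_id_i)$.

\subsubsection{Summing the Bounds}

Together, the three estimates give
\[
\Reg(T)\le\sum_{i=1}^m\frac{16B^2\log T}{p_id_i}+\Big(1+\frac1{p^*}\Big)m\Delta_{\max}
+\frac4{3p^*\eps^2}\bigg[\Big(\frac2\eps+1\Big)^{\ks}-1\bigg]\Delta_{\max}.
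\]
By the definition of $d_i$, this is Theorem~\ref{thm:main}. \qed

\subsection{Differences from the Analyses in \cite{huyuk,wang18,perrault20}}

Three parts of the earlier arguments disappear.

The first is the iterative construction of $Z$ (Lemma~2 in \cite{huyuk}). It ensures that the oracle's choice can trigger \emph{all} of $Z$, and it loses accuracy at each iteration, which is the origin of $\tilde k^{*2}$. The product $W_Z$ contracts as soon as \emph{one} member of $Z$ is observed. We can therefore take $Z$ to be simply the set of inaccurate coordinates in $\tilde S^*$.

The second is the analysis of waiting times. This comprises Lemmas~5--7 of \cite{wang18}, the randomized counter in Lemma~3 of \cite{huyuk}, and the union bound over counts in \cite{perrault20}. Inequality \eqref{eq:contract} is a statement about a single round that holds after any history, so the dependence between counts and outcomes never has to be addressed.

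The third is the separate control of the empirical means, of the samples around those means, and of the number of successful triggerings. In \cite{huyuk} these require Hoeffding's inequality, a Beta tail bound and a multiplicative Chernoff bound with parameter $\rho$. Here Lemma~\ref{lem:odds}, used at the radius $\delta_n$, compares the sample directly with the true mean, and triggering costs one conditional expectation.

\section{CONCLUSION}\label{sec:conc}

We derived the regret bound of H\"uy\"uk and Tekin from a likelihood-ratio supermartingale and a resampling step. The proof allows a wider range of $\eps$, needs no parameter $\rho$, and lowers the exponent of $1/\eps$ in the constant term from $2\ks+2$ to $\ks+2$. Some exponential dependence on $\ks$ is unavoidable for CTS \cite{wang18}. We do not know the best possible exponent.

\appendix
\section{SUPPLEMENTAL DOCUMENT}

\subsection{An Additional Fact}

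\begin{fact}\label{fact:product}
Let $g_1,\ldots,g_m:\{0,1\}\to[0,\infty)$ be determined before round $t$, with $\E_t[g_i(Y_i(t))]\le1$ for all $i$. Then $\E_t\big[\prod_{i\in S'(t)}g_i(Y_i(t))\big]\le1$.
\end{fact}

\begin{proof}
Condition on the past and on $S(t)$, and drop $t$ from the notation. Adding a nonnegative constant to each $g_i$, we may assume that $\E[g_i(Y_i)]=1$. By \eqref{eq:cascade} and Assumption~\ref{a:ind}, the variable $\I\{S'=A\}\prod_{i\in A}g_i(Y_i)$ is independent of $(Y_i)_{i\notin A}$. Hence
\[
\sum_{A\subseteq[m]}\E\Big[\I\{S'=A\}\prod_{i\in A}g_i(Y_i)\Big]
=\sum_{A\subseteq[m]}\E\Big[\I\{S'=A\}\prod_{i=1}^m g_i(Y_i)\Big]
=\E\Big[\prod_{i=1}^m g_i(Y_i)\Big]=1.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:odds}}

Since $L_{i,1}\equiv1$ and $J_i(x)$ has length $\delta/2$, we have $W_i(1)\le2/\delta$.

Write $L=L_{i,t}$. For $x\in U_i^c$, the Cauchy--Schwarz inequality and $J_i(x)\subseteq U_i$ give
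\[
\frac{\delta^2}4\le\int_{J_i(x)}L\cdot\int_{J_i(x)}\frac1L\le\int_{U_i}L\cdot\int_{J_i(x)}\frac1L .
\]
Multiplying by $4L(x)/\delta^2$ and integrating over $x\in U_i^c$ yields $\int_{U_i^c}L\le W_i(t)\int_{U_i}L$, which is \eqref{eq:odds}.

If $i\notin S'(t)$, then $W_i(t+1)=W_i(t)$. If $i\in S'(t)$, then the integrand $L(x)/L(y)$ is multiplied by $x/y$ when $Y_i(t)=1$, and by $(1-x)/(1-y)$ when $Y_i(t)=0$. Put $u:=|y-\mu_i|\in[\delta/4,3\delta/4]$. As $y$ lies between $\mu_i$ and $x$, and $|x-\mu_i|>\delta$, the mean of this factor under $\mathrm{Bernoulli}(\mu_i)$ is
\[
\mu_i\frac xy+(1-\mu_i)\frac{1-x}{1-y}
=1-\frac{(x-y)(y-\mu_i)}{y(1-y)}\le1-4(\delta-u)u\le\lambda .
\]
Integrating over $x$ and $y$, we find a function $g_i\ge0$, determined before round $t$ and satisfying $\E_t[g_i(Y_i(t))]\le1$, such that
\[
W_i(t+1)=\lambda\,g_i(Y_i(t))\,W_i(t)\qquad\text{whenever } i\in S'(t).
\]
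(If $U_i^c$ is empty, then $W_i\equiv0$ and we take $g_i\equiv1$.) Fact~\ref{fact:product}, applied with these functions for $i\in Z$ and with the constant $1$ for $i\notin Z$, gives \eqref{eq:contract}. \qed

\subsection{Proof of Lemma \ref{lem:resample}}

Let $\Pi$ be the law of $\bth(t)$ under $\P_t$. It is a product measure with positive density on $(0,1)^m$. Put $v:=r(S^*,\bmu)-B\ks\eps$, and for $Z\subseteq\tilde S^*$ define the following subsets of $[0,1]^m$:
\begin{align*}
P&:=\{\bth:\ r(S,\bth)<v\text{ for all }S\in\mathcal{I}\},\\
G_Z&:=\big\{\bth:\ \{i\in\tilde S^*:|\theta_i-\mu_i|>\eps\}=Z\big\},\\
H_Z&:=\{\bth:\ \text{the triggering set of }\Ora(\bth)\text{ meets }Z\}.
\end{align*}
Note that $\Pi(G_\emptyset)>0$. By Assumption~\ref{a:lip}, $r(S^*,\cdot)\ge v$ on $G_\emptyset$. Hence $P$ is covered by the sets $G_Z$ with $Z\ne\emptyset$.

Fix such a $Z$ with $\Pi(G_Z)>0$, and draw $\bth$ from $\Pi(\cdot\mid G_Z)$. Form $\bth'$ by independently redrawing each coordinate $i\in Z$ from its marginal under $\Pi$, conditioned to lie within $\eps$ of $\mu_i$. The sets $G_Z$ and $G_\emptyset$ are product sets that differ only in the coordinates in $Z$, so $\bth'$ has law $\Pi(\cdot\mid G_\emptyset)$.

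Suppose that $\bth\in P$, and let $S:=\Ora(\bth')$. Then
\[
r(S,\bth')\ge r(S^*,\bth')\ge v>r(S,\bth).
\]
By Assumption~\ref{a:lip}, $\bth$ and $\bth'$ differ somewhere on $\tilde S$. They agree outside $Z$, so $\bth'\in H_Z$. This proves $\Pi(P\mid G_Z)\le\Pi(H_Z\mid G_\emptyset)$, and therefore
\[
\Pi(P\cap G_Z)\le\frac{\Pi(G_Z)}{\Pi(G_\emptyset)}\,\Pi(H_Z)
=\Pi(H_Z)\prod_{i\in Z}\frac{\P_t[|\theta_i(t)-\mu_i|>\eps]}{\P_t[|\theta_i(t)-\mu_i|\le\eps]}
\le W_Z(t)\,\Pi(H_Z),
\]
where the last step is \eqref{eq:odds}. Summing over $Z$ finishes the proof. \qed

\subsection{Why the Triggering Kernel Cannot Be Arbitrary}\label{app:example}

This example is not part of the proof. It shows that Assumptions~\ref{a:ind}--\ref{a:lip} do not imply logarithmic regret if \eqref{eq:cascade} is dropped, even when each outcome, taken alone, is independent of whether it is observed.

Let $m=4$ and $\mathcal{I}=\{\{3\},\{4\}\}$. Let $X_1,X_2$ be independent fair bits, and let $X_3,X_4$ be constant. Choosing $\{3\}$ earns $X_1X_2$. It triggers both $1$ and $2$ if $X_1=X_2$, and no further base arm otherwise. Choosing $\{4\}$ earns $1/9$ and triggers no further base arm. The assumptions hold with $r(\{3\},\bth)=\theta_1\theta_2$, $r(\{4\},\bth)=1/9$ and $B=1$. Moreover, $p^*=1/2$ and $\Delta_{\{4\}}=5/36$.

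The successive common values revealed by base arms $1$ and $2$ are independent fair bits, which may be drawn in advance. Condition on the first $n$ of them being $0$, an event of probability $2^{-n}$. In expectation, $\{3\}$ is chosen at most $2n$ times up to and including the $n$th revelation. From then until $\{3\}$ is next chosen, $(\theta_1,\theta_2)$ has density $(n+1)^2\big((1-\theta_1)(1-\theta_2)\big)^n$. Choosing $\{3\}$ requires $\theta_1\theta_2\ge1/9$, and on that region
\[
(1-\theta_1)(1-\theta_2)\le\big(1-\sqrt{\theta_1\theta_2}\big)^2\le4/9 .
\]
So in each such round $\{3\}$ is chosen with probability at most $c_n:=(n+1)^2(4/9)^n$. Let $T:=\lfloor1/(2c_n)\rfloor$. With conditional probability at least $1/2$, no choice of $\{3\}$ follows the $n$th revelation within the first $T$ rounds. Hence
\[
\Reg(T)\ge\frac5{36}\,2^{-n}\Big(\frac T2-2n\Big).
\]
The right side has order $(9/8)^n/n^2$, whereas $\log T=O(n)$.

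\end{document}
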